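# How Many Overflow Bits Does a Parameter Server Need? Near-Tight Bounds for High-Dimensional Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server that adds the quantized gradients of $N$ workers is usually given $\log_2N$ extra bits per coordinate to absorb overflow. We determine the cost of a narrower accumulator. Each worker holds one smooth convex function, the regularizer is strongly convex, and the condition number is $\kappa$. The server adds messages one after another in one $w$-bit register per coordinate, and clips or raises a flag on overflow. For first-order algorithms in sufficiently high (polynomial) dimension, the optimal number of rounds is, up to polylogarithmic factors,

$$\sqrt\kappa+\frac{N+\sqrt{N\kappa}}{4^w}.$$

The lower bound allows arbitrary randomized encoders, error feedback, local steps and any number of overflows. For algorithms that can never overflow, $4^w$ becomes $2^w$. Hence, when $\kappa\ge N$ and all parameters are polynomial in $N$, the threshold width for acceleration is $\frac14\log_2N$, or $\frac12\log_2N$ if overflow must be impossible.

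## 1 INTRODUCTION

Gradients quantized with a common scale factor can be added as integers. This makes aggregation cheap enough to run on a network switch [2]. The sum, however, is longer than its terms, and the excess grows with the number of workers.

Yu, Wu and Huang [1] meet this issue in their low-precision versions of SVRG, and give two parameter-server schemes for $b$-bit messages. One returns the exact sum, using $\lceil\log_2N\rceil$ overflow bits. The other re-quantizes that sum to $b$ bits, which shortens the broadcast but still requires the wide sum to be formed. Their quantizer clips values that leave its range, which suggests a third option: let the accumulator clip as well, and design the algorithm around it. We ask how many of the overflow bits can be removed in this way.

**Contribution.** We study the composite problem

$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x),\qquad f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

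where worker $i$ alone has access to the smooth convex function $f_i$, and the strongly convex function $h$ is known to all.

(1) We show that a clipping $w$-bit accumulator hears only about $4^w$ workers. For independent messages with arbitrary distributions, its output is determined by a suffix of the messages whose entropy is $O(4^w(w+\log N))$.

(2) We deduce a lower bound of order $\big(\sqrt\kappa+\frac{N+\sqrt{N\kappa}}{4^w\ln N}\big)\ln\frac1\epsilon$ rounds for all first-order algorithms. It requires the dimension to exceed a fixed polynomial in $N$, $\kappa$, $1/\epsilon$ and the number of local gradient calls per round.

(3) We match this bound up to polylogarithmic factors with an accelerated SVRG method whose messages are ternary.

(4) We prove the corresponding two bounds, with $2^w$ in place of $4^w$, for algorithms that never overflow.

These results concern register width and round count. Our algorithm sends numbers digit by digit, and we do not claim that it reduces total traffic.

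## 2 RELATED WORK

**Integer aggregation.** SwitchML [2] and IntSGD [3] scale or clip the workers' integers so that their sum fits. Han et al. [4] propose saturating aggregation and evaluate it experimentally. Bonawitz et al. [5] tune the quantizer so that a modular sum rarely wraps around. Closest to our question, Azimi-Abarghouyi [6] gives overflow margins of $\log_2N+O(1)$ bits in the worst case and $\frac12\log_2N+O(1)$ bits under zero-mean concentration assumptions. That work also has a converse for stages that are each exposed through a single modular sum.

**Lower bounds.** Bit lower bounds for optimization [7, 8] and mean estimation [9] charge each worker's message separately and do not grow as a power of $\kappa$. The rate $\sqrt\kappa$ appears in the round lower bound of [10] for a structured class of algorithms. The rate $N+\sqrt{N\kappa}$ appears in the oracle lower bound of [11]. He, Huang and Yuan [12] prove round lower bounds for worst-case unbiased compressors. None of these limits the server's arithmetic.

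**Techniques.** Reading updates backwards until all starting states merge is the idea behind coupling from the past [13]. We combine it with the Kolmogorov–Rogozin inequality [14]. Exposing a Gaussian matrix one query at a time is standard in oracle lower bounds for regression [15]. Signed-digit arithmetic goes back to [16]. Our outer iteration and its analysis follow loopless Katyusha [17, 18, 19].

The new element here is a tradeoff between accumulator width and rounds that holds over an entire interactive computation, without restricting the encoder or assuming that the register returns the correct sum.

## 3 PRELIMINARY

### 3.1 Data-Parallel Network

Let $w\ge2$ and $W=2^w$. An algorithm runs for $R$ rounds, each with three steps.

1. Worker $i$ queries the value and gradient of $f_i$ at up to $K\ge1$ adaptively chosen points.
2. Each worker may broadcast a side message of $\lfloor d/N\rfloor$ bits, for example to agree on a scale factor.
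3. Each worker sends $d$ integers from $[-W,W]$. The server aggregates each coordinate and broadcasts the $d$ results.

A worker's actions may be any measurable functions of its past oracle answers, the broadcasts, and shared and private randomness. The output $x_{out}$ is a function of the broadcasts and the shared randomness.

This setting differs from [1] in two ways. The data are partitioned, since a worker that can read all the data could solve (1) alone. Also, full gradients must pass through the same server as everything else.

### 3.2 Low-Precision Accumulation

A register holds an integer in $\mathcal W=\{-W/2,\dots,W/2-1\}$. It starts at $0$ and adds the integers $a_1,\dots,a_N$ in this order. We consider three overflow rules.

**(a) Clip.** After each addition, the result is projected to the nearest point of $\mathcal W$.

**(b) Flag.** If any partial sum leaves $\mathcal W$, the server returns an error symbol for that coordinate, and the algorithm continues.

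**(c) Wrap, with totals that fit.** Arithmetic is modulo $W$. Partial sums may wrap around, but a run counts as failed if some true total lies outside $\mathcal W$.

Under (a) and (b), an algorithm may overflow as often as it likes. An algorithm *solves* (1) if, on every instance satisfying Section 3.4, with probability at least $0.99$ the run does not fail and $P(x_{out})-P(x^*)\le\epsilon$.

An algorithm is *safe* if no partial sum ever leaves $\mathcal W$, for any smooth convex $f_i$ and any random outcome. The exact-sum scheme of [1] is safe by its choice of width.

### 3.3 Notation

The minimizer of (1) is $x^*$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $H$ for entropy in nats. The proximal operator is $\operatorname{prox}_{\eta h}(z)=\arg\min_u\{h(u)+\|u-z\|^2/(2\eta)\}$.

### 3.4 Assumption

**Assumption 1.** Each $f_i$ is convex with a $1$-Lipschitz gradient. The function $h$ is closed and $\sigma$-strongly convex, and $\kappa=1/\sigma\ge1$.

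**Assumption 2.** $P(0)-P(x^*)\le1$, and $\|\nabla f_i(0)\|\le2N$ for every $i$.

## 4 LOWER BOUND FOR A NARROW ACCUMULATOR

### 4.1 Clipping Forgets

The output of a register can depend on all $N$ messages, so bounds that charge each message separately do not apply directly. We first show that little of this information is ever needed.

**Lemma 1.** *Let $a_1,\dots,a_N$ be independent integer random variables in $[-W,W]$. Reveal $a_N,a_{N-1},\dots$ until the revealed sum has absolute value at least $W$, or none remain. Then:*

*(i) the revealed list determines the server's output under rules (a) and (b);*

*(ii) the revealed list has entropy $O(W^2\ln(NW))$.*

*Remarks.* A long excursion in either direction drives a clipped register to its boundary and erases its past. Such an excursion is likely once about $W^2$ unpredictable messages have arrived. Predictable messages need not produce one, but they cost little entropy to reveal.

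### 4.2 Theoretical Analysis

A *blackboard protocol* is a deterministic procedure for parties with independent inputs. It proceeds in steps, and each party makes one oracle query per step. Between steps, the parties write symbols from a finite alphabet on a public board.

The board determines who writes next and when the next step begins. A party's symbols and queries depend only on the board and its own answers. The output is a function of the final board $\Pi$. The inputs consistent with any given board form a product set, so **the inputs remain independent given the board**.

**Lemma 2.** *Fix $h$, and let $f_1,\dots,f_N$ be independent random smooth convex functions for which Assumptions 1 and 2 hold with probability at least $0.995$. Suppose an $R$-round algorithm solves (1) under (a), (b) or (c). Then some blackboard protocol with $RK$ steps is $\epsilon$-accurate with probability at least $0.98$ and satisfies*

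$$H(\Pi)=O\big(RdW^2\ln(NW)\big).$$

*If the algorithm is safe, the bound improves to $H(\Pi)=O(RdW)$.*

We apply this to linear losses and to ridge regression with Gaussian data. The supplement shows that the harder of the two forces $H(\Pi)=\Omega(d(N+\sqrt{N\kappa})\ln\frac1\epsilon)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $\kappa\ge C$, $\epsilon\le1/C$ and $d\ge(NK\kappa/\epsilon)^C$. Every algorithm that solves (1) under (a), (b) or (c) has*

$$R\ \ge\ \frac1C\left(\sqrt\kappa+\frac{N+\sqrt{N\kappa}}{4^w\ln N}\right)\ln\frac1\epsilon .$$

*For safe algorithms, $4^w\ln N$ can be replaced by $2^w$.*

## 5 ACCELERATED ALGORITHM WITH SIGNED DIGITS

A register can add nearly $W^2$ messages if they are small, independent and centered. Gradients need not have these properties, but their digits can be given all three. Algorithm 1 writes an integer in base two with random digits from $\{-1,0,1\}$.

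> **Algorithm 1: Signed-digit summation** (one coordinate, one group of workers)
>
> 1. Worker $i$ of the group holds an integer $z_i$. All other workers send $0$.
> 2. For $j=0,\dots,D-1$:
>    - worker $i$ sends $a_i=0$ if $z_i$ is even, and an independent uniform $a_i\in\{-1,1\}$ otherwise;
>    - it sets $z_i\leftarrow(z_i-a_i)/2$, and the server returns $s_j$.
> 3. Output $\sum_j2^js_j$.

**Lemma 3.** *Suppose the group has $k$ workers and initially $|z_i|\le U$. Except with probability at most $kU2^{-D}+2De^{-W^2/(8k)}$, no overflow occurs and the output is the exact sum. If $k<W/2$, overflow is impossible and the second term can be dropped.*

Let $\mathrm{Sum}$ be the following procedure. Each participating worker rounds its vector to the nearest point of $\delta\mathbb Z^d$. The participants are split into as few groups of size at most $B_0$ as possible. The groups then run Algorithm 1 in turn, on all coordinates in parallel, and their results are added and multiplied by $\delta$.

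> **Algorithm 2: Accelerated SVRG with a narrow accumulator**
>
> 1. Set $B=\min\{N,\max\{2,B_0\}\}$, $p=B/N$, $\tau_1=\min\{\frac12,\sqrt{(1+N/B^2)/\kappa}\}$, $\tau_2=1/B$, $\tau_3=1-\tau_1-\tau_2$ and $\eta=1/(2\tau_1)$.
> 2. Set $y=z=\tilde x=0$ and $\tilde g=\frac1N\mathrm{Sum}(\nabla f_i(\tilde x))$.
> 3. Repeat $T$ times, using shared randomness:
>    - set $x=\tau_1z+\tau_2\tilde x+\tau_3y$;
>    - draw $B$ workers uniformly with replacement, and let $n_i$ be the multiplicity of worker $i$;
>    - set $v=\tilde g+\frac1B\mathrm{Sum}\big(n_i[\nabla f_i(x)-\nabla f_i(\tilde x)]:n_i>0\big)$;
>    - set $z^+=\operatorname{prox}_{\eta h}(z-\eta v)$ and $y^+=x+\tau_1(z^+-z)$;
>    - with probability $p$, set $\tilde x\leftarrow y$ and recompute $\tilde g$;
>    - set $(y,z)\leftarrow(y^+,z^+)$.
> 4. Output $y$. Stop early if more than $8000T$ groups would be used in total.

**Theorem 2.** *Let $N\ge2$, $d\ge1$, $K\ge2$, $\epsilon\le\frac12$ and $\Lambda=\ln(Nd\kappa/\epsilon)$. For suitable $B_0,D,\delta,T$, Algorithm 2 solves (1) under each of (a), (b) and (c), without side messages, in*

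$$R=O\left(\Lambda^3\Big(\sqrt\kappa+\frac{N+\sqrt{N\kappa}}{4^w}\Big)\right)$$

*rounds. With $B_0=W/2-1$ it is safe, and $R=O\big(\Lambda^2(\sqrt\kappa+(N+\sqrt{N\kappa})/2^w)\big)$.*

Comparing the two terms in Theorems 1 and 2 gives the threshold width.

**Corollary 1.** *Let $N\to\infty$ under the conditions of Theorem 1, with $K\ge2$ and $d\le N^{O(1)}$. Put $w^*=\frac12\log_2(\sqrt N+N/\sqrt\kappa)$. Problem (1) can be solved in $\sqrt\kappa\,(\log N)^{O(1)}$ rounds if and only if $w\ge w^*-O(\log\log N)$. For safe algorithms, the condition is $w\ge2w^*-O(\log\log N)$.*

**Table 1.** Accumulator widths. The last two rows are the thresholds of Corollary 1.

| Aggregation | $\kappa\ge N$ | $\kappa\le N$ |
|---|---|---|
| Exact-sum scheme of [1] | $b+\lceil\log_2N\rceil$ | $b+\lceil\log_2N\rceil$ |
| Best safe algorithm | $\frac12\log_2N$ | $\log_2(N/\sqrt\kappa)$ |
| Best algorithm under (a), (b) or (c) | $\frac14\log_2N$ | $\frac12\log_2(N/\sqrt\kappa)$ |

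## 6 CONCLUSION

For high-dimensional strongly convex problems with partitioned data and $\kappa\ge N$, a quarter of the customary overflow bits are necessary and sufficient for a clipping accumulator to retain acceleration up to polylogarithmic factors. Each bit removed below this threshold roughly quadruples the number of rounds.

The lower bound does not cover trees of accumulators, servers that add in a wide register and then re-quantize, or modular arithmetic in which the totals themselves are allowed to wrap. Whether deliberate wrap-around can beat Theorem 1 by more than logarithmic factors remains open.

# Supplementary Materials

## A Proof of Lemmas 1 and 2

For independent integer random variables $a_i$, put $p_i=1-\max_t\Pr[a_i=t]$. The Kolmogorov–Rogozin inequality [14] states that, for an absolute constant $C_0$ and every index set $I$,

$$\max_t\Pr\Big[\sum_{i\in I}a_i=t\Big]\le C_0\Big(\sum_{i\in I}p_i\Big)^{-1/2}.\tag{2}$$

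Set $V=(1000C_0W)^2$. If $|a_i|\le W$, we can describe $a_i$ by first saying whether it equals its mode. Using $\ln(et)\le t$ with $t=1/(Np_i)$, this gives

$$H(a_i)\le p_i\ln(e/p_i)+p_i\ln(2W)\le p_i\ln(2NW)+1/N.\tag{3}$$

***Proof of Lemma 1.*** (i) If all messages are revealed, the claim is clear. Otherwise, suppose $a_i+\dots+a_N\ge W$; the negative case is symmetric. Under (b), an overflow is certain.

Under (a), run additions $i,\dots,N$ from the lowest state $-W/2$. If this run were never clipped at the top, it would end at a value of at least $W/2$, which is impossible. So it is in the top state at some step. Clipped addition is monotone, so the runs from all other starting states are in the top state at that step too. The final state therefore does not depend on $a_1,\dots,a_{i-1}$.

(ii) Going backwards from $N$, cut the indices into consecutive segments with $\sum p_i\in[V,V+1)$. The last segment may have a smaller sum. Whatever was revealed before a full segment, (2) shows that the revealed sum lies in $(-W,W)$ at its end with probability at most $2WC_0/\sqrt V\le\frac12$. Hence segment $k$ is entered with probability at most $2^{1-k}$.

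Let $\pi_i$ be the probability that $a_i$ is revealed. Then $\sum_i\pi_ip_i\le2(V+1)$. By the chain rule, independence and (3), the entropy of the list is

$$\sum_i\pi_iH(a_i)\le2(V+1)\ln(2NW)+1.\qquad\square$$

***Proof of Lemma 2.*** Fix all of the algorithm's randomness so that it succeeds on the random instance with probability at least $0.985$. In each round, the workers write their side messages on the board, at an entropy cost of at most $d\ln2$. They then process the $d$ registers one at a time.

By induction, the board determines all earlier broadcasts. Given the board, the messages for the next register are thus functions of separate inputs, and are independent. Define $p_i$ from their conditional laws.

*Rules (a) and (b).* The workers write the list of Lemma 1. It determines the broadcast and has conditional entropy $O(W^2\ln(NW))$.

*Rule (c).* If $\sum_ip_i\le V$, all messages are written, at cost at most $V\ln(2NW)+1$ by (3). Otherwise the protocol stops writing and outputs $0$. Given such a board, (2) shows that the total fits with probability at most $WC_0/\sqrt V=0.001$. The boards at which the protocol stops are disjoint events, so at most $0.001$ of the success probability is lost.

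*Safe algorithms.* All messages are written. Let $\mathcal A_i$ be the conditional support of $a_i$. The sumset $\mathcal A_1+\dots+\mathcal A_N$ lies in $\mathcal W$ and has at least $1+\sum_i(|\mathcal A_i|-1)$ elements. The cost is therefore at most $\sum_i\ln|\mathcal A_i|\le W-1$.

The chain rule over the $Rd$ registers finishes the proof. $\square$

## B Proof of Theorem 1

Throughout this section, $\epsilon$ is below a sufficiently small absolute constant.

### B.1 Linear Losses

Let $g_i\sim\mathcal N(0,I_d/d)$ be independent, $f_i(x)=-\sqrt{\sigma N}\langle g_i,x\rangle$ and $h(x)=\frac\sigma2\|x\|^2$. Then

$$P(x)-P(x^*)=\frac1{2N}\Big\|\sqrt{\sigma N}\,x-\sum_ig_i\Big\|^2 .$$

For $d$ as in Theorem 1, Assumptions 1 and 2 hold with probability at least $0.995$.

**Lemma 4.** *A blackboard protocol that is $\epsilon$-accurate on this instance with probability at least $0.98$ has $H(\Pi)=\Omega(Nd\ln\frac1\epsilon)$.*

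*Proof.* By Markov's inequality, with probability at least $\frac13$ the board takes a value $\pi$ whose conditional failure probability is at most $0.03$. Fix such a $\pi$, and draw two independent inputs $g,g'$ given $\Pi=\pi$. The vectors $v_i=g_i-g_i'$ are independent and symmetric. With probability at least $0.94$, they satisfy $\|\sum_iv_i\|^2\le8N\epsilon$.

For fixed vectors and independent uniform signs, $\mathbf E\|\sum\pm v_i\|^4\le3(\sum\|v_i\|^2)^2$. By the Paley–Zygmund inequality, $\|\sum\pm v_i\|^2\ge\frac12\sum\|v_i\|^2$ with probability at least $\frac1{12}$. Hence

$$\Pr\big[\|g-g'\|^2>16N\epsilon\big]\le12\cdot0.06=0.72 .$$

So some ball of radius $4\sqrt{N\epsilon}$ in $\mathbb R^{Nd}$ has conditional probability at least $\frac14$. Its unconditional probability is at most its volume times the maximal Gaussian density, which is at most $(16e\epsilon)^{Nd/2}$. Thus $\Pr[\Pi=\pi]\le4(16e\epsilon)^{Nd/2}$. Summing $\Pr[\Pi=\pi]\ln(1/\Pr[\Pi=\pi])$ over these boards proves the claim. $\square$

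### B.2 Ridge Regression

Consider $n\ge2$ parties, with $n$ dividing $d$. Party $i$ holds $G_i\in\mathbb R^{d\times d/n}$, where $G=[G_1,\dots,G_n]$ has independent $\mathcal N(0,1/d)$ entries. Its oracle is $q\mapsto G_iG_i^\top q$, which also determines function values.

Let $A=10^6$, let $m\ge4A$ be real, and define

$$\theta=\frac m{m+1},\qquad\mu=\frac1{m(m+1)},\qquad\Phi(x)=\frac12\|G^\top x\|^2+\frac\mu2\|x\|^2-\langle e_1,x\rangle .$$

Call $x$ *accurate* if $\Phi(x)-\min\Phi\le\epsilon m$.

Take any blackboard protocol, and append a step in which every party queries the output $x$. Let $M$ be the resulting number of steps. By linearity and Gram–Schmidt, we may assume that each party's queries $q_{i1},\dots,q_{iM}$ are orthonormal. They form a matrix $Q_i$ whose column span contains $x$.

**Error terms.** Let $Z=nMm/\epsilon$, and assume $d\ge Z^{C'}$ for a large absolute constant $C'$. We write $o(1)$ for quantities bounded by $Z^{O(1)}d^{-\Omega(1)}$ with absolute constants. The choice of $C'$ makes these smaller than any fixed power of $1/Z$ that we need. *Typically* means with probability $1-o(1)$. By Chebyshev's inequality, any $Z^{O(1)}$ random variables with second moments at most $Z^{O(1)}/d$ are typically all $o(1)$.

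**Lemma 5.** *Typically, $\min\Phi=-m/2+o(1)$.*

*Proof.* We have $-2\min\Phi=s:=e_1^\top(GG^\top+\mu I)^{-1}e_1$. Both $s$ and $\bar s=\frac1d\operatorname{tr}(GG^\top+\mu I)^{-1}$ are $\mu^{-3/2}$-Lipschitz in $G$ for the Frobenius norm, and they have the same mean. The Gaussian Poincaré inequality bounds their variances by $\mu^{-3}/d$. So typically $\bar s=s+o(1)$.

Let $u^\top$ be the first row of $G$. The matrix $F=G^\top G-uu^\top$ is independent of $u$, and the Schur complement formula gives

$$1/s=\mu+\mu\,u^\top(F+\mu I)^{-1}u .$$

Given $F$, the quadratic form has variance at most $2/(d\mu^2)$ and mean $\frac1d\operatorname{tr}(F+\mu I)^{-1}$. This mean is within $1/(d\mu)$ of $\bar s$, because $G$ is square and $F$ is a rank-one change of $G^\top G$. Thus typically $\mu s(1+s)=1+o(1)$, which gives $s=m+o(1)$. $\square$

**Generating the data during the run.** Let $\xi_{ik}\sim\mathcal N(0,I_{d/n}/d)$ and $g_{ik}\sim\mathcal N(0,I_d/d)$ be independent. Write the component of $\xi_{ik}$ orthogonal to $p_{i1},\dots,p_{i,k-1}$ as $\beta_{ik}p_{ik}$, with $\beta_{ik}>0$ and $\|p_{ik}\|=1$. At step $k$, set

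$$G_i^\top q_{ik}=\beta_{ik}p_{ik}-\sum_{l<k}\langle g_{il},q_{ik}\rangle p_{il},\qquad G_ip_{ik}=\beta_{ik}q_{ik}-\Big(I-\sum_{l\le k}q_{il}q_{il}^\top\Big)g_{ik}.\tag{4}$$

This produces the correct joint law of the data and the run. Indeed, given the earlier steps, the block of $G_i$ between the orthogonal complements of the earlier $q$'s and $p$'s has independent Gaussian entries. Equation (4) exposes one row and then one column of this block, and its other terms are fixed by earlier steps. After step $M$, the remaining block is filled independently.

The answer $G_iG_i^\top q_{ik}$ is determined by (4). So party $i$ acts as a function of the board and of $\omega_i=(\xi_{ik},g_{ik})_{k\le M}$, and we may treat the independent $\omega_i$ as the inputs. Let $\Gamma_i=[g_{i1},\dots,g_{iM}]$.

The vector $g_{i'l}$ is independent of $q_{ik}$ whenever $l\ge k$. Therefore, typically,

$$\begin{gathered}\beta_{ik}=n^{-1/2}+o(1),\qquad\langle q_{ik},g_{i'l}\rangle=o(1)\ \text{ for all } i,i' \text{ and } l\ge k,\\ \text{and the Gram matrix of } e_1 \text{ and all the } g_{ik} \text{ is } I+o(1).\end{gathered}\tag{5}$$

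The next lemma says that an accurate run contains many disjoint time intervals. In each of them, most parties query a direction correlated with vectors that the other parties first saw in that same interval.

**Lemma 6.** *Let $J=\lceil\frac m{4A}\ln\frac1{16\epsilon}\rceil$. Typically, if $x$ is accurate, there exist*

- *disjoint intervals of steps $I_1,\dots,I_J\subseteq\{1,\dots,M-1\}$,*
- *sets of parties $S_1,\dots,S_J$, each of size at least $0.9n$, and*
- *for $i\in S_j$, vectors $v_{ij}\in\mathbb R^M$ supported on $I_j$ with $\|v_{ij}\|\le1.1$,*

*such that for every $j$ and every $r\in S_j$,*

$$\Big\langle Q_rv_{rj},\sum_{i\in S_j\setminus\{r\}}\Gamma_iv_{ij}\Big\rangle\ge\frac{\sqrt n}4.\tag{6}$$

*Proof.* Assume (5) and the conclusion of Lemma 5. Accuracy implies $\frac\mu2\|x\|^2-\|x\|\le\epsilon m$, so $\|x\|\le Z^{O(1)}$.

*Step 1: coordinates of the output.* Put $c_{ik}=\langle q_{ik},x\rangle$ and $t=\langle e_1,x\rangle$. Define $c,y\in\mathbb R^{nM}$ by $c=(c_{ik}/\sqrt n)_{i,k}$ and $y=(\langle g_{ik},x\rangle)_{i,k}$. Then $\|c\|=\|x\|$.

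By (4) and (5), the coefficient of $p_{il}$ in $G_i^\top x$ is $c_{il}/\sqrt n-\langle g_{il},x\rangle+o(1)$. Together with the Gram condition in (5), this gives

$$\|G^\top x\|^2=\|c-y\|^2+o(1),\qquad\|c\|^2-\|y\|^2\ge t^2-o(1).$$

Expanding both sides verifies the identity

$$\|c-y\|^2+\mu\|c\|^2=\frac1\theta\|y-\theta c\|^2+\frac1m\big(\|c\|^2-\|y\|^2\big).$$

Hence $2\Phi(x)\ge\|y-\theta c\|^2+(t-m)^2/m-m-o(1)$. Accuracy and Lemma 5 now yield

$$\|y-\theta c\|^2\le3\epsilon m,\qquad(t-m)^2\le3\epsilon m^2.\tag{7}$$

In particular,

$$m^2/2\le\|c\|^2-\|y\|^2\le2\|c\|\big(\|c\|-\|y\|\big)\le2\|c\|\big(\|c\|/m+\sqrt{3\epsilon m}\big).$$

For small $\epsilon$, this forces $\|c\|^2\ge m^3/8$.

*Step 2: tails.* For $1\le k\le M+1$, define

$$x_i^k=\sum_{l\ge k}c_{il}q_{il},\qquad z^k=\frac1{\sqrt n}\sum_i\sum_{l\ge k}c_{il}g_{il},\qquad\phi_k=\frac1n\sum_i\|x_i^k\|^2 .$$

The sequence $\phi_k$ is nonincreasing, with $\phi_1\ge m^3/8$ and $\phi_{M+1}=0$. Also $\|z^k\|^2=\phi_k+o(1)$.

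Suppose $\phi_k\ge\epsilon m^3$. The number $\langle x,z^k\rangle$ is the inner product of $y$ with the part of $c$ indexed by steps $l\ge k$. So (7) gives

$$\langle x,z^k\rangle\ge\theta\phi_k-\sqrt{3\epsilon m\phi_k}\ge(1-3/m)\phi_k .$$

By (5), replacing $x$ by $x_i^k$ or by $x_i^{k+1}$ changes this inner product by $o(1)$. Expanding the average of $\|x_i^k-z^k\|^2$, and the nonnegative average of $\|x_i^{k+1}-z^k\|^2$, we obtain

$$\frac1n\sum_i\|x_i^k-z^k\|^2\le\frac{7\phi_k}m,\qquad\phi_{k+1}\ge\Big(1-\frac7m\Big)\phi_k .\tag{8}$$

*Step 3: intervals.* Let $k_0=1$, and let $k_j$ be the first $k$ with $\phi_k\le(1-A/m)\phi_{k_{j-1}}$. If $\phi_{k_{j-1}}\ge2\epsilon m^3$, then (8) applies at step $k_j-1$ and gives

$$\phi_{k_j}\ge(1-2A/m)\phi_{k_{j-1}}\ge\epsilon m^3 .$$

Since $1-2A/m\ge e^{-4A/m}$, induction shows that this holds for all $j\le J$. In particular, $k_J\le M$.

Let $I_j=[k_{j-1},k_j)$ and $\Delta_j=\phi_{k_{j-1}}-\phi_{k_j}$, so that $\Delta_j\ge A\phi_{k_{j-1}}/m$. Let $v_{ij}$ be the restriction of $(c_{ik})_k$ to $I_j$, divided by $\sqrt{\Delta_j}$, and let $u_j=n^{-1/2}\sum_i\Gamma_iv_{ij}$. Then $\frac1n\sum_i\|v_{ij}\|^2=1$ and $\|u_j\|=1+o(1)$. Applying (8) at $k_{j-1}$ and $k_j$ gives

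$$\frac1n\sum_i\|Q_iv_{ij}-u_j\|^2\le\frac{28}A .$$

Let $S_j=\{i:\|Q_iv_{ij}-u_j\|\le\frac1{20}\}$. By Markov's inequality, $|S_j|\ge0.9n$. For $i\in S_j$, we have $0.9\le\|v_{ij}\|\le1.1$.

Fix $r\in S_j$, and put $u'=n^{-1/2}\sum_{i\in S_j\setminus\{r\}}\Gamma_iv_{ij}$. This sum has at least $0.9n-1\ge0.4n$ terms. By (5), $\|u'\|\le1+o(1)$ and $\langle u_j,u'\rangle\ge0.4\cdot0.81-o(1)$. Therefore

$$\langle Q_rv_{rj},u'\rangle\ge0.324-0.05-o(1)\ge\tfrac14.\qquad\square$$

**Lemma 7.** *If $x$ is accurate with probability at least $0.98$, then $H(\Pi)=\Omega(dnm\ln\frac1\epsilon)$.*

*Proof.* Fix a party $r$. For $i\ne r$, let $Y_i$ be the matrix $Q_r^\top\Gamma_i$ with each entry rounded to the nearest point of $\frac1d\mathbb Z\cap[-2,2]$. Let $\mathcal G_r$ be generated by $\Pi$, $\omega_r$ and these matrices, and put $\hat\Gamma_i^r=\mathbf E[\Gamma_i\mid\mathcal G_r]$.

Given $\Pi$ and $\omega_r$, the matrix $Q_r$ is fixed and $Y_i$ depends only on $\omega_i$. So the inputs $\omega_i$, $i\ne r$, are independent given $\mathcal G_r$. We need three facts.

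First, a law with mean $u$ has relative entropy at least $\frac d2\|u\|^2$ with respect to $\mathcal N(0,I/d)$. Apply this to the conditional law of $(\Gamma_i)_{i\neq r}$, which is independent of $\omega_r$. In terms of conditional mutual information,

$$\frac d2\sum_{i\ne r}\mathbf E\|\hat\Gamma_i^r\|_F^2\le I\big((\Gamma_i)_{i\ne r};\Pi,(Y_i)_{i\ne r}\mid\omega_r\big)\le H(\Pi)+nM^2\ln(4d+1).\tag{9}$$

Second, entry $(k,l)$ of $Q_r^\top\Gamma_i-Y_i$ is at most $1/d+\big|\|g_{il}\|^2-1\big|$ in absolute value, so its second moment is $O(1/d)$. Conditional expectation is the best $L^2$ approximation. Hence typically $Q_r^\top\Gamma_i=Q_r^\top\hat\Gamma_i^r+o(1)$.

Third, for distinct $i,i'\ne r$, conditional independence gives $(\hat\Gamma_i^r)^\top\hat\Gamma_{i'}^r=\mathbf E[\Gamma_i^\top\Gamma_{i'}\mid\mathcal G_r]$. By Jensen's inequality, its entries have second moment at most $1/d$. So they are typically $o(1)$.

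With probability at least $\frac12$, the last two facts hold for every $r$, and so does the conclusion of Lemma 6. On this event, (6) and Cauchy–Schwarz give, for $r\in S_j$,

$$\sum_{i\in S_j\setminus\{r\}}\|\hat\Gamma_i^rv_{ij}\|^2=\Big\|\sum_{i\in S_j\setminus\{r\}}\hat\Gamma_i^rv_{ij}\Big\|^2+o(1)\ge\frac n{4.4^2}-o(1)\ge\frac n{20}.$$

For fixed $i$, the vectors $v_{ij}$ have disjoint supports, so $\sum_{j:i\in S_j}\|\hat\Gamma_i^rv_{ij}\|^2\le1.21\|\hat\Gamma_i^r\|_F^2$. Summing over the at least $0.9nJ$ pairs $(j,r)$ with $r\in S_j$ gives

$$\frac1n\sum_r\sum_{i\ne r}\|\hat\Gamma_i^r\|_F^2\ge\frac{nJ}{30}.$$

Taking expectations and using (9), we get $2H(\Pi)/d\ge nJ/60-o(1)$. $\square$

### B.3 Completing the Proof

We may assume $R\le(N+\sqrt{N\kappa})\ln\frac1\epsilon$, since otherwise the theorem holds.

For $n\in\{2,N\}$, form $n$ groups of $\nu=\lfloor N/n\rfloor$ workers. Every member of group $i$ holds the function $\frac1{18}\|G_i^\top x\|^2$, and a leftover worker holds $0$. If $n$ does not divide $d$, use only the first $n\lfloor d/n\rfloor$ coordinates, which affects only constants.

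Put $\alpha=\nu/(9N)$, define $m$ by $m(m+1)=\alpha\kappa$, and take

$$h(x)=\frac\sigma2\|x\|^2-\sqrt{\alpha/m}\,\langle e_1,x\rangle .$$

Then $P(x/\sqrt{\alpha m})=\Phi(x)/m$, so $\epsilon$-accuracy for $P$ is accuracy for $\Phi$. Each group makes at most $RK\nu$ queries. Hence $Z\le(NK\kappa/\epsilon)^{O(1)}$, and the dimension condition of Section B.2 holds when $C$ is large.

Suppose $m\ge4A$. The standard Gaussian bound gives $\|G\|\le3$ with probability at least $1-e^{-d/2}$. Lemma 5 gives $P(0)-P(x^*)=\frac12+o(1)$ typically. So Assumptions 1 and 2 hold with probability at least $0.995$.

*The first term.* Take $n=2$. Then $m=\Theta(\sqrt\kappa)$, and $m\ge4A$ because $\kappa\ge C$. Fix the algorithm's randomness so that it succeeds with probability at least $0.98$. View each group as one party that makes $K\nu$ queries per round and writes all of its members' messages on the board.

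A party's queries in a round are independent of the vectors $g$ generated for the other party in that round. Typically, all these inner products are $o(1)$, so (6) cannot hold for an interval contained in a single round. Each of the $J$ disjoint intervals therefore contains a boundary between rounds, and

$$R\ge J=\Omega\big(\sqrt\kappa\ln\tfrac1\epsilon\big).\tag{10}$$

*The second term.* If $\kappa/N$ exceeds a large constant, take $n=N$, so that $m=\Theta(\sqrt{\kappa/N})$ and $m\ge4A$. The workers' functions are independent, so Lemmas 2 and 7 apply. Otherwise $\sqrt{N\kappa}=O(N)$, and we use Lemmas 2 and 4. In both cases,

$$R\,W^2\ln(NW)=\Omega\big((N+\sqrt{N\kappa})\ln\tfrac1\epsilon\big),$$

with $RW$ on the left for safe algorithms.

If $W\le N$, then $\ln(NW)\le2\ln N$, and combining with (10) proves the theorem. If $W>N$, the second term of the theorem is $O(\sqrt\kappa)$, and (10) suffices. $\square$

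## C Proof of Lemma 3 and Theorem 2

***Proof of Lemma 3.*** A worker's initial integer equals the sum of its digits weighted by $2^j$, plus $2^D$ times its final integer. An update never reverses the sign of $z_i$, and it halves $\mathbf E|z_i|$. So the final integer is nonzero with probability at most $U2^{-D}$.

For fixed $j$, the digits of different workers are independent, centered and bounded by $1$. By Hoeffding's maximal inequality, some partial sum reaches absolute value $W/2$ with probability at most $2e^{-W^2/(8k)}$. This is impossible when $k<W/2$. A union bound completes the proof. $\square$

***Proof of Theorem 2.*** First consider an ideal run, in which the rounded vectors are summed exactly and there is no early stop. Condition on the state at the start of an iteration.

Let $\ell(u)=f(x)+\langle\nabla f(x),u-x\rangle$ and $\mathcal D=f(\tilde x)-\ell(\tilde x)$. Write $v=\nabla f(x)+e+r$, where $e$ is the sampling error and $r$ is the rounding error. Then

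$$\mathbf Ee=0,\qquad\mathbf E\|e\|^2\le2\mathcal D/B,\qquad\|r\|^2\le d\delta^2 .$$

The middle bound uses $\|\nabla f_i(x)-\nabla f_i(\tilde x)\|^2\le2[f_i(\tilde x)-f_i(x)-\langle\nabla f_i(x),\tilde x-x\rangle]$, which holds for convex $1$-smooth functions.

Since $y^+=\tau_1z^++\tau_2\tilde x+\tau_3y$, smoothness and convexity give

$$P(y^+)\le\tau_1[\ell(z^+)+h(z^+)]+\tau_2[P(\tilde x)-\mathcal D]+\tau_3P(y)+\tfrac{\tau_1^2}2\|z^+-z\|^2 .$$

The proximal objective is $(2\tau_1+\sigma)$-strongly convex, so

$$\langle v,z^+-x^*\rangle+h(z^+)-h(x^*)\le\tau_1\|z-x^*\|^2-\tau_1\|z^+-z\|^2-\big(\tau_1+\tfrac\sigma2\big)\|z^+-x^*\|^2 .$$

We combine these with $\ell(z^+)\le f(x^*)+\langle v-e-r,z^+-x^*\rangle$ and with

$$-\langle e,z^+-z\rangle\le\frac{\|e\|^2}{2\tau_1}+\frac{\tau_1}2\|z^+-z\|^2,\qquad-\langle r,z^+-x^*\rangle\le\kappa d\delta^2+\frac\sigma4\|z^+-x^*\|^2 .$$

The terms in $\|z^+-z\|^2$ cancel. Moreover $\mathbf E\langle e,z-x^*\rangle=0$ and $\frac12\mathbf E\|e\|^2\le\tau_2\mathcal D$. Put $Y=P(y)-P(x^*)$, $X=P(\tilde x)-P(x^*)$ and $F=\tau_1^2\|z-x^*\|^2$. We obtain

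$$\mathbf E\Big[Y^++\Big(1+\frac\sigma{4\tau_1}\Big)F^+\Big]\le\tau_2X+\tau_3Y+F+\kappa d\delta^2,\qquad\mathbf EX^+=(1-p)X+pY .$$

Let $\lambda=(\tau_2+\tau_1/2)/p$ and $\Psi=Y+\lambda X+(1+\frac\sigma{4\tau_1})F$. Then

$$\mathbf E\Psi^+\le\big(1-\tfrac{\tau_1}2\big)Y+\big(\lambda-\tfrac{\tau_1}2\big)X+F+\kappa d\delta^2\le(1-\gamma)\Psi+\kappa d\delta^2,$$

where

$$\frac1\gamma=\max\Big\{\frac2{\tau_1},\ \frac{2N}{B^2\tau_1}+\frac NB,\ 1+4\tau_1\kappa\Big\}=O\Big(\sqrt\kappa+\frac{N+\sqrt{N\kappa}}B\Big).$$

Assumption 2 gives $\|x^*\|^2\le2\kappa$, so initially $\Psi\le\bar\Psi$ for a known $\bar\Psi=(N\kappa)^{O(1)}$, which we take to be at least $1$. Choose $T=\lceil\gamma^{-1}\ln(2000\bar\Psi/\epsilon)\rceil$ and $\delta^2=\gamma\epsilon/(2000\kappa d)$. By Markov's inequality, each of the following events has probability at least $0.999$.

1. *The output is $\epsilon$-accurate.* At the end, $\mathbf E\Psi\le\epsilon/1000$.
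2. *All rounded integers are bounded by a known $U=(Nd\kappa/\epsilon)^{O(1)}$.* In every iteration $\mathbf E\Psi\le\bar\Psi+1$, so with the stated probability $\Psi\le1000(T+1)(\bar\Psi+1)$ throughout. Strong convexity then bounds all iterates, and Assumptions 1 and 2 bound their gradients.
3. *At most $8000T$ groups are used.* A mini-batch uses at most $2$ groups and a full gradient at most $3/p$. Since $T\ge1/p$, the expected total is at most $8T$.

Now take $D=\lceil C_1\Lambda\rceil$ and $B_0=\max\{1,\lfloor W^2/(C_2\Lambda)\rfloor\}$ for large constants $C_1$ and $C_2$. The digit randomness is independent of the ideal run. On the three events above, apply Lemma 3 to at most $8000Td$ scalar sums, using its last sentence when $B_0=1$. With probability at least $0.999$, the actual run has no overflow and coincides with the ideal run.

The success probability therefore exceeds $0.99$, and $R\le8000TD=O(\Lambda^2/\gamma)$. Since $B\ge\min\{N,W^2/(2C_2\Lambda)\}$, this is the first bound of the theorem. With $B_0=W/2-1$, the algorithm is safe by Lemma 3, and $B\ge\min\{N,W/4\}$ gives the second bound. $\square$
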